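# The cost of finding a strictly feasible point of a pseudo-monotone variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a pseudo-monotone compact field on a closed convex set whose barrier cone has interior points, Liu proved that the variational inequality has a nonempty bounded solution set exactly when it has a strictly feasible point. We ask how many evaluations of the mapping are needed to find such a point. Assume also that the set contains the origin, has interior points, and has a recession cone of dimension at least two. The mapping is $L$-Lipschitz and pseudo-monotone. At some unknown point of the set in the unit ball, its value has norm at least $\rho L$ and lies a fixed angle inside the dual of the recession cone. In infinite dimension and for small $\rho$, no number of evaluations depending only on these data suffices. For deterministic methods this remains true for compact fields. In $\mathbb R^n$ the randomized cost lies between $c\rho^{-n/2}$ and $C\rho^{-n/2}\log^2(1/\rho)$, with constants depending on the set and the angle. For monotone mappings, $O(\rho^{-2})$ evaluations suffice in every dimension.

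## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subseteq H$ is nonempty, closed and convex, and $F:K\to H$ is continuous. The problem $VIP(K,F)$ asks for $x^*\in K$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in K.$$
Let $\operatorname{barr}(K)$ be the barrier cone of $K$, and suppose that
$$P:=\operatorname{int}(-\operatorname{barr}(K))\ne\emptyset .$$
A point $x\in K$ is *strictly feasible* if $F(x)\in P$. When $K$ is a cone, $VIP(K,F)$ is a complementarity problem and $P$ is the interior of the dual cone.

Strict feasibility underlies interior point and continuation methods, see [2], [3]. It has been shown equivalent to the solution set being nonempty and bounded for monotone mappings [4], for pseudo-monotone mappings in $\mathbb R^n$ ([5], Theorem 2.4.4), and for stably pseudo-monotone mappings in reflexive spaces [6]. Stability means that pseudo-monotonicity survives the subtraction of suitable constant vectors. Liu ([1], Theorem 3.1) replaced stability by the assumption that $F$ is a compact field. In that proof the strictly feasible point comes from the Leray–Schauder degree.

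We show that Liu's theorem cannot be improved by adding a bound on the work needed to find this point. Suppose that $F$ is Lipschitz and that the unit ball contains a strictly feasible point with margin of order $\rho$, in the sense of Definition 2.1. If $F$ stays pseudo-monotone under the shift used in Liu's proof, then $O(\rho^{-2})$ evaluations suffice (Proposition 3.1). Without this stability, and when $\operatorname{int}(K)\neq\emptyset$ and the recession cone has dimension at least two, the following holds for small $\rho$.

- In infinite dimension there is no finite bound. For deterministic algorithms there is none even for compact fields (Theorem 3.1).
- In $\mathbb R^n$ the randomized cost is $\rho^{-n/2}$, up to constants and a factor $\log^2(1/\rho)$ (Theorems 3.1 and 3.2). This is the square root of the cost of a grid search.

The complexity results known to us concern other tasks. Approximate *solutions* of Lipschitz pseudo-monotone problems can be found at a dimension-free polynomial cost [7]. In $\mathbb R^n$ they can be found at a cost polynomial in $n$ and the number of digits [8]; see also [9]. The exponential lower bound in [10] is for general Brouwer fixed points, without monotonicity. We know of no earlier lower bound for finding a strictly feasible point of a pseudo-monotone problem.

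Several ideas in the proofs come from elsewhere. Hiding a local perturbation from an algorithm is classical [11], and the difficulty of hitting a kink is familiar in nonsmooth optimization [12]. The square-root scale is that of the approximation of convex bodies [13]. Obtaining a strict cut by evaluating near the current centre is an idea of [8].

## 2. Preliminaries

We write $B(x,t)$ for a closed ball and $\Pi_U$ for the projection onto a closed convex set $U$. Put
$$\operatorname{barr}(K)=\{p:\sup_{x\in K}\langle p,x\rangle<\infty\},\qquad K_\infty=\{d:K+d\subseteq K\}.$$
The dimension of $K_\infty$ is that of its span. Since $K_\infty$ is the polar of $\operatorname{barr}(K)$ and $P\neq\emptyset$, the cone $P$ is the interior of
$$\operatorname{cl}(P)=\{p:\langle p,d\rangle\ge0\text{ for all }d\in K_\infty\}.$$

A *compact field* is a mapping $I-T$, where $T:H\to H$ is continuous and sends bounded sets to relatively compact sets. The mapping $F$ is *pseudo-monotone* on $K$ if, for $x,y\in K$,
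$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0 .$$
By contraposition, the implication also holds with both inequalities strict. Where $F(x)\ne0$, we write $\nu(x)=F(x)/\|F(x)\|$.

From now on we assume
$$0\in K,\qquad \operatorname{int}(K)\ne\emptyset,\qquad P\ne\emptyset,\qquad K_\infty\ne\{0\}.$$
(If $K_\infty=\{0\}$, every point of $K$ is strictly feasible.) The Lorentz cone in a Hilbert space of any dimension satisfies these assumptions. Fix $x_0$ and $r>0$ with $B(x_0,4r)\subseteq K\cap B(0,1)$. Let
$$P_\theta=\{p\ne0:\ p+u\in P\text{ whenever }\|u\|<\theta\|p\|\},$$
and fix any $\theta\in(0,1)$ for which $P_\theta$ has interior points. All small $\theta$ qualify. Note that
$$\langle p,d\rangle\ge\theta\|p\|\|d\|\qquad(p\in P_\theta,\ d\in K_\infty).\tag{1}$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $\theta$.

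**Definition 2.1.** For $0<\rho\le1/2$, let $\mathcal F_\rho$ be the class of $L$-Lipschitz pseudo-monotone mappings $F:K\to H$ for which some $\bar x\in K\cap B(0,1)$ satisfies
$$F(\bar x)\in P_\theta,\qquad \|F(\bar x)\|\ge\rho L .$$
An algorithm knows $K,\theta,\rho,L$ and evaluates $F$ at adaptively chosen points of $K$. It *succeeds* if one of these points is strictly feasible. Let $N(\rho)\le\infty$ be the least number of evaluations with which some randomized algorithm succeeds with probability at least $1/2$ on every $F\in\mathcal F_\rho$.

By scaling, $N(\rho)$ does not depend on $L$. We take $L=1$ in the upper bounds, and $L$ equal to an absolute constant in the examples.

The following facts are classical.

**Lemma 2.1.** (see [14], [15], [16], respectively)

(a) *A closed half-space whose boundary passes through the centroid of a convex body in $\mathbb R^m$ contains at most the fraction $1-1/\mathrm e$ of its volume.*

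(b) *Every Borel probability measure on $\mathbb R^m$ has a centerpoint, that is, a point such that each closed half-space containing it has measure at least $1/(m+1)$.*

(c) *Every convex body in $\mathbb R^m$ contains an ellipsoid with at least the fraction $m^{-m}$ of its volume.*

The next lemma serves the lower bounds. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

**Lemma 2.2.** *For every $N\geq 1$ there are $\tau_0>0$ and a random convex function $\omega:\mathbb R\to[0,\infty)$ with these properties.*

(a) *The function $\omega$ has a single zero $s_*\in[-r,r]$. Elsewhere it is smooth and $1/2\le|\omega'|\le3$. The function $\omega\omega'=(\omega^2/2)'$ is Lipschitz with an absolute constant.*

(b) *If an algorithm makes $N$ adaptive evaluations of $(\omega,\omega\omega')$, then with probability at least $7/8$ all the values of $\omega$ that it sees are at least $\tau_0$.*

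*Proof.* For small $\kappa>0$, define $r_1=1$, $d_k=\kappa2^{-k}r_k^2$ and $r_{k+1}=d_k/(8N)$. Let $\xi_k$ be independent and uniform on $[-d_k,d_k]$. Put $s_0=0$, $s_k=s_{k-1}+\xi_k$, $I_k=(s_k-r_{k+1},s_k+r_{k+1})$, and
$$\varphi(s)=\sum_{k=1}^N\xi_k\,\chi\Big(\frac{s-s_{k-1}}{r_k}\Big).$$
The interval $I_k$ lies in the middle half of $I_{k-1}$. Thus the $k$-th term vanishes outside $I_{k-1}$ and equals $\xi_k$ on $I_k$, so $\varphi(s_N)=s_N$. Moreover $\varphi$ vanishes outside $(-1,1)$, and $\|\varphi\|_{C^2}$ is at most an absolute multiple of $\kappa$. Define
$$\omega_0(t)=|t|+\sqrt{1+t^2}-1,\qquad \omega(s)=\omega_0(s-\varphi(s)),\qquad s_*=s_N .$$
Away from $s_*$ we have $\omega''=\omega_0''\,(1-\varphi')^2-\omega_0'\,\varphi''\ge0$ for small $\kappa$. At $s_*$ the derivative jumps upward. Hence $\omega$ is convex. The bounds on $\omega'$ are immediate, and $\omega'^2+\omega\omega''$ is bounded. This proves (a).

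For (b), consider a modified run in which, for each $k$, the $k$-th query $t_k$ is answered using only the first $k$ terms of $\varphi$. Then $t_k-s_{k-1}$ is independent of $\xi_k$, so
$$\Pr(t_k\in I_k)\le r_{k+1}/d_k=1/(8N).$$
If $t_k\notin I_k$ for all $k$, the modified run is the true run and no query lies in $I_N$. So we may take $\tau_0=r_{N+1}/2$. ∎

The remaining two lemmas serve the upper bound. In both, $H=\mathbb R^n$ with $n\ge2$, and $F$ is continuous and pseudo-monotone on $K$. A point of $K$ is called *bad* if it is not strictly feasible.

**Lemma 2.3.** *Let $U\subseteq K$ be a convex body of diameter at most $2$, and let $0<\gamma\le1/2$. Suppose that for each $z\in U$ there is a ball $B(y,\gamma)\subseteq U$ such that every bad $x\in U\cap B(z,\gamma)$ satisfies*
$$F(x)\ne0,\qquad\langle\nu(x),x-y\rangle\ge\gamma .$$
*Then a procedure depending only on $K$, $U$ and $\gamma$ finds a strictly feasible point in $O(\log^2(1/\gamma))$ evaluations.*

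*Proof.* The procedure stops at the first strictly feasible query, so we consider only bad queries. Put $t=\gamma/8$ and $\gamma'=t\gamma/4$.

*The inner loop.* Given $z\in U$, start with $V=z+t(U-z)\subseteq U\cap B(z,\gamma/4)$. Evaluate $F$ at the centroid $x$ of $V$. If $\langle\nu(x),z-x\rangle\ge\gamma'$, return $x$. Otherwise intersect $V$ with $\{\langle\nu(x),\cdot-x\rangle\le0\}$ and repeat.

For $y'\in B(y,\gamma/2)$, the hypothesis gives $\langle\nu(x),z-y'\rangle\ge\gamma/4$. So whenever a cut is made,
$$\langle\nu(x),z+t(y'-z)-x\rangle<\gamma'-t\gamma/4=0 .$$
Thus $V$ always contains a ball of radius $t\gamma/2$. By Lemma 2.1(a), the loop ends within $O(\log(1/\gamma))$ evaluations.

*The outer loop.* Since $U$ is compact and convex, $VIP(U,F)$ has a solution $z^*$. By pseudo-monotonicity, $\langle F(x),x-z^*\rangle\ge0$ for all $x\in U$. Hence the point returned by the inner loop satisfies $\langle\nu(x),z-z^*\rangle\ge\gamma'$.

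Start with $U'=U$. Run the inner loop at the centroid $z$ of $U'$, intersect $U'$ with $\{\langle\nu(x),\cdot-z\rangle\le0\}$, and repeat. Every cut retains $z^*+(\gamma'/2)(U-z^*)$. By Lemma 2.1(a), only $O(\log(1/\gamma))$ rounds can be completed. ∎

If $F(y)\ne0$, let $\ell_y$ be the affine function $\ell_y(x)=\langle\nu(y),x-y\rangle$. Put $c_0=\theta n^{-n}/(3n+6)$.

**Lemma 2.4.** *Let $\bar q\in P_\theta$ be a unit vector. Let $D\subseteq K$ be a closed $(n-1)$-dimensional disc of radius $\eta$, orthogonal to $\bar q$, on which $F\ne0$. Let $A\subseteq D$ be a Borel set with at least the fraction $\alpha>0$ of the area of $D$, and put $h=c_0\alpha\eta$.*

*Then the closed convex hull of $\{\ell_y:y\in A\}$ contains an affine function $\ell$ with the following property. Whenever $\ell(z)>\gamma>0$, there is $y\in D+h\bar q$ such that every bad $x\in K\cap B(z,\gamma)$ satisfies*
$$F(x)\ne0,\qquad \langle\nu(x),x-y\rangle\ge h .$$

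*Proof.* Affine functions form a space of dimension $n+1$. Let $\ell$ be a centerpoint of the law of $\ell_y$, where $y$ is uniform on $A$. By separation, $\ell$ lies in the stated convex hull.

Let $\ell(z)>\gamma$. The set $S=\{y\in A:\ell_y(z)\ge\ell(z)\}$ has at least the fraction $\alpha/(n+2)$ of the area of $D$. An ellipsoid in $D$ has semi-axes at most $\eta$. So by Lemma 2.1(c), the closed convex hull of $S$ contains a disc of radius
$$n^{-n}\alpha\eta/(n+2)=3h/\theta .$$
Let $y_1$ be its centre.

Let $x\in K\cap B(z,\gamma)$ be bad. For $y\in S$ we have $\ell_y(x)>0$, and therefore $\langle F(x),x-y\rangle>0$. In particular $F(x)\ne0$. Write $\nu(x)=p+t\bar q$ with $p\perp\bar q$. The inequality $\langle\nu(x),x-y\rangle\ge0$ extends to the disc about $y_1$, so
$$\langle\nu(x),x-y_1\rangle\ge3h\|p\|/\theta .$$
Since $\nu(x)\notin P$, we have $t\le\|p\|/\theta$. Consequently
$$\langle\nu(x),x-y_1-h\bar q\rangle\ge h(3\|p\|/\theta-t)\ge h(\|p\|+|t|)\ge h .$$
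Thus $y=y_1+h\bar q$ has the required property. ∎

## 3. Main Results

**Theorem 3.1.** *Suppose that $\dim K_\infty\ge2$. There is $\rho_0>0$ such that the following hold for $0<\rho\le\rho_0$.*

(i) *If $H=\mathbb R^n$, then $N(\rho)\ge c\rho^{-n/2}$.*

(ii) *If $\dim H=\infty$, then $N(\rho)=\infty$.*

(iii) *Let $\dim H=\infty$, and let $L$ be a suitable absolute constant. For every $N$ and every deterministic algorithm, $\mathcal F_\rho$ contains a compact field on which the first $N$ evaluations fail. If $\operatorname{int}(K_\infty)\ne\emptyset$, the same holds for randomized algorithms, with failure probability at least $3/4$.*

*Proof.* We construct a field normal to a family of convex sets with a sharp ridge. Its strictly feasible points lie too close to the ridge to be found. We then blunt the ridge at one of many possible places.

*Step 1. The construction.* Choose distinct unit vectors $d_1,d_2\in K_\infty$, and let $a=(d_1-d_2)/\|d_1-d_2\|$. Then $\langle a,d_1\rangle>0>\langle a,d_2\rangle$, so $\pm a\notin\operatorname{cl}(P)$. Choose $0<\varepsilon\le1/20$ with
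$$\operatorname{dist}(\pm a,P)>8\varepsilon.\tag{2}$$
Take a unit vector $q\in\operatorname{int}(P_\theta)$, and put $q'=q-\langle q,a\rangle a\ne0$. Choose $0<\delta\le\|q'\|/2$ with $B(q,\delta)\subseteq P_\theta$. Set
$$R(x)=\sqrt{1+\|x-x_0\|^2},\qquad g(x)=\varepsilon\big(\langle q,x\rangle+\delta R(x)\big).$$
The function $g$ is convex, $\nabla g\in P_\theta$, and $\varepsilon/2\le\|\nabla g\|\le2\varepsilon$. On $B(x_0,1)$ we have $\nabla^2g\ge2^{-3/2}\varepsilon\delta I$.

Let $M\geq1$ be a large constant, and let $h>0$ satisfy $w:=\sqrt{Mh}\le r/2$. Given $N$, take $\omega,s_*,\tau_0$ from Lemma 2.2 and put $\tau=\min\{\tau_0,h\}$. Below, $\omega$ is always evaluated at $\langle a,x-x_0\rangle$.

Let $x_*\in B(x_0,2r)$ and $\lambda_*\in\mathbb R$. Let $Q$ be an orthogonal projection annihilating $a,q,x_0,x_*$. Define
$$b(x,\lambda)=\tau+h\,\chi\Big(\frac{\|x-x_*\|^2}{Mh}\Big)\chi\Big(\frac{\lambda-\lambda_*}{Mh}\Big),$$
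$$\sigma(x,\lambda)=\sqrt{\omega^2+\|Qx\|^2+b^2},\qquad \Phi_\lambda(x)=g(x)+\sigma(x,\lambda).$$
We have $\nabla_xb=\beta\,(x-x_*)$ with a scalar function $\beta$. The quantities $|\beta|$, $\|\nabla_x^2b\|$ and $|\partial_\lambda b|$ are at most an absolute multiple of $1/M$, and they vanish outside $B(x_0,1)$. We can therefore fix $M$, depending only on $\varepsilon$ and $\delta$, so that

- $g+\alpha b(\cdot,\lambda)$ is convex for all $\alpha\in[0,1]$ and all $\lambda$;
- $|\partial_\lambda b|\le1/2$ and $|b\beta|\le1/4$.

The function $\Phi_\lambda$ is differentiable because $\sigma\ge\tau$. It is convex, being the supremum of the convex functions $g+\alpha_1\omega+\alpha_2\|Qx\|+\alpha_3b$ over nonnegative vectors $(\alpha_1,\alpha_2,\alpha_3)$ of norm at most one.

For each $x$, the map $\lambda\mapsto\Phi_\lambda(x)$ is a contraction with constant $1/2$. Let $\lambda(x)$ be its fixed point. Evaluating everything at $(x,\lambda(x))$, define
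$$G=\sigma\nabla\Phi_\lambda=\omega\omega'a+Qx+b\beta\,(x-x_*)+\sigma\nabla g,$$
$$m=1+b\beta+\varepsilon\delta\sigma/R,\qquad F=G/m.\tag{3}$$
Since $\sigma\le4\|x-x_0\|+5\le7R$, we have $1/2\le m\le2$.

*Step 2. Properties of $F$.* Suppose that $\langle F(x),y-x\rangle\ge0$. Convexity gives $\Phi_{\lambda(x)}(y)\ge\Phi_{\lambda(x)}(x)=\lambda(x)$. At each point, $\Phi_\lambda-\lambda$ is strictly decreasing in $\lambda$. Hence $\lambda(y)\ge\lambda(x)$, and then
$$\Phi_{\lambda(y)}(x)\le\lambda(y)=\Phi_{\lambda(y)}(y).$$
Convexity now gives $\langle F(y),y-x\rangle\ge0$. So $F$ is pseudo-monotone on all of $H$.

In this paragraph all constants are absolute. The functions $\Phi_\lambda$ are uniformly Lipschitz, so $\lambda(\cdot)$ is Lipschitz. We have $b\le2h$, while the derivatives of $b$ and $\beta$ are $O(1)$ and $O(1/h)$, respectively. Therefore $\sigma$ and $b\beta$ are Lipschitz in $x$ after substituting $\lambda(x)$. Also $b\beta=0$ outside $B(x_0,1)$, $\sigma=O(R)$, and $\|\nabla^2g\|=O(1/R)$. It follows that $G$ is Lipschitz, $\|G\|=O(R)$, and $m$ has local Lipschitz constant $O(1/R)$. Thus $F$ is Lipschitz with an absolute constant $L$, independent of $N$, $\tau$ and $Q$.

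We take $h=4L\rho/\varepsilon$. The requirement $w\le r/2$ then determines $\rho_0$.

Finally, (3) gives $QG(x)=mQx$, so
$$Q(x-F(x))=0.\tag{4}$$
Hence $F$ is a compact field whenever $\ker Q$ has finite dimension.

*Step 3. Many choices of $(x_*,\lambda_*)$.* Choose points $v_i\in a^\perp\cap B(0,r)$ at mutual distances at least $2w$. In $\mathbb R^n$ there are at least $(r/(2w))^{n-1}$ such points. In infinite dimension we can take as many as we wish, namely orthogonal vectors of norm $r$.

Put $t=4Mh/(\varepsilon\|q'\|)$. For integers $k$ with $0\le kt\le w/2$, define
$$x_i^*=x_0+s_*a+v_i,\qquad \bar x_{ik}=x_i^*+kt\frac{q'}{\|q'\|},\qquad \lambda_{ik}=g(\bar x_{ik})+\tau+h .$$
There are at least $c\rho^{-1/2}$ values of $k$. So the number of pairs $(i,k)$ is at least $c\rho^{-n/2}$ in $\mathbb R^n$, and is arbitrarily large in infinite dimension.

Let $F_{ik}$ be the field (3) with $(x_*,\lambda_*)=(x_i^*,\lambda_{ik})$. At $(\bar x_{ik},\lambda_{ik})$ we have $\omega=0$, $Qx=0$, $\beta=0$ and $b=\tau+h$. Hence $\lambda(\bar x_{ik})=\lambda_{ik}$, and
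$$F_{ik}(\bar x_{ik})=\frac{\tau+h}{m}\nabla g(\bar x_{ik})\in P_\theta,\qquad \|F_{ik}(\bar x_{ik})\|\ge\frac{h\varepsilon}4=\rho L .$$
Since $\bar x_{ik}\in B(x_0,4r)$, we conclude that $F_{ik}\in\mathcal F_\rho$.

Let $F_0$ and $\lambda_0(\cdot)$ be given by the same construction with $b\equiv\tau$. By uniqueness of the fixed point, $F_{ik}=F_0$ outside
$$E_{ik}=\{x:\ \|x-x_i^*\|<w,\ |\lambda_0(x)-\lambda_{ik}|<Mh\}.$$
The derivative of $g$ in the direction $q'/\|q'\|$ is at least $\varepsilon\|q'\|/2$. Therefore $\lambda_{i,k+1}-\lambda_{ik}\ge2Mh$, and the sets $E_{ik}$ are pairwise disjoint.

*Step 4. Proof of* (i) *and* (ii). Take $Q=0$. Wherever $\omega\ge\tau$, the field $F_0$ has $\sigma\le2\omega$, and so
$$\|\sigma\nabla g\|\le4\varepsilon\omega\le8\varepsilon|\omega\omega'|.$$
By (2) and (3), $F_0(x)\notin P$ at all such points.

Suppose that there are at least $8N$ pairs $(i,k)$. Choose one uniformly, independently of $\omega$, and run a given algorithm for $N$ steps on $F_0$. Each value of $F_0$ can be computed from one evaluation of $(\omega,\omega\omega')$. By Lemma 2.2, all queries fail with probability at least $7/8$.

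For each $\omega$, the queries meet at most $N$ of the sets $E_{ik}$. So they miss the chosen set with probability at least $7/8$, and then the run on $F_{ik}$ is identical to the run on $F_0$. By averaging, there is a field $F_{ik}$ on which the algorithm fails with probability at least $3/4$. Together with the count in Step 3, this proves (i) and (ii).

*Step 5. Proof of* (iii). For a deterministic algorithm, Step 4 provides a field $F_{ik}$, with $Q=0$, on which the first $N$ queries fail. Let $V$ be the span of these queries and of $a,q,x_0,v_i$. Replace $Q$ by the projection onto $V^\perp$. The new field is in $\mathcal F_\rho$, is a compact field by (4), and agrees with the old field on $V$. The algorithm therefore makes the same queries and fails again.

Now suppose that $e\in\operatorname{int}(K_\infty)$. Then $\langle p,e\rangle\ge c\|p\|$ on $P$. In Step 1 we may instead take any unit vector $a\perp e$, and choose $\varepsilon$ so that every unit vector orthogonal to $e$ is at distance greater than $8\varepsilon$ from $P$. Use $8N$ points $v_i$. For all the fields, including $F_0$, let $\ker Q$ be the span of these points and of $e,a,q,x_0$.

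For $F_0$, wherever $\omega\ge\tau$, the vector $\omega\omega'a+Qx$ is orthogonal to $e$ and has norm at least $\sigma/4$. Hence again $F_0(x)\notin P$. Step 4 applies unchanged, and now all the $F_{ik}$ are compact fields. ∎

The fields in (iii) satisfy all the hypotheses of [1], Theorem 3.1, and hence have nonempty bounded solution sets. We next show that the exponent in (i) is exact.

**Theorem 3.2.** *If $H=\mathbb R^n$ with $n\ge2$, then $N(\rho)\le C\rho^{-n/2}\log^2(1/\rho)$.*

*Proof.* Put $U_w=K\cap B(w,1)$. We find $\gamma=c\rho$ with the following property: for every $F\in\mathcal F_\rho$, the hypothesis of Lemma 2.3 holds for $U_w$ whenever $w$ belongs to a set $W\subseteq B(0,3)$ of volume at least $c\rho^{n/2}$.

This suffices. The algorithm draws $C\rho^{-n/2}$ independent uniform points $w\in B(0,3)$ and runs the procedure of Lemma 2.3 for each. It abandons a run that becomes undefined or exceeds the bound of that lemma.

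Let $\varepsilon>0$ be a small constant depending only on $K$ and $\theta$. In Steps 1 to 3, the constants $c$ and those in $O(\cdot)$ are independent of $\varepsilon$.

*Step 1. A chain of discs.* Let $\bar x$ be as in Definition 2.1, and put $\bar q=\nu(\bar x)$. Choose a unit vector $e\in K_\infty$, and set
$$u=\frac{x_0-\bar x}{r}+\frac{1+2/r}{\theta}\,e .$$
Then $\|u\|=O(1)$, and $\langle\bar q,u\rangle\ge1$ by (1). Convexity gives $B(\bar x+\eta u,3\eta)\subseteq K$ for $0<\eta\le r$.

Let $\eta_j=2^j\varepsilon^2\rho$ for $0\le j\le J$, where $J$ is the largest index with $\eta_J\le\varepsilon^2$. Let $D_j$ be the disc orthogonal to $\bar q$ with centre $y_j=\bar x+\eta_ju$ and radius $\eta_j$.

For $y\in D_j$ we have $\langle\bar q,y-\bar x\rangle\ge\eta_j$, so $\langle F(y),y-\bar x\rangle>0$. Thus $F(y)\ne0$, and
$$\|\nu(y)+\bar q\|\ge\eta_j/\|y-\bar x\|\ge c.\tag{5}$$
On $D_0$, the Lipschitz condition gives $\|\nu-\bar q\|=O(\varepsilon^2)\le\varepsilon/10$.

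*Step 2. An arc of directions.* Call $D_j$ *flat* if
$$A_j=\{y\in D_j:\|\nu(y)-\bar q\|\le\varepsilon\}$$
has at least half the area of $D_j$. For each flat disc, let $\ell_j$ be given by Lemma 2.4 for $A_j$ and $\alpha=1/2$. If all the discs are flat, put $i=J$ and $\mathcal L=\{\ell_J\}$.

Otherwise let $k\ge1$ be the first index for which $D_k$ is not flat. Partition the unit sphere into finitely many Borel sets of diameter at most $\varepsilon/10$. Then $\nu$ maps some $A\subseteq D_k\setminus A_k$ into one of these sets, where $A$ has at least the fraction $\alpha_\varepsilon$ of the area of $D_k$. Here $\alpha_\varepsilon\in(0,1/2]$ depends only on $n$ and $\varepsilon$. Let $\ell_k$ be given by Lemma 2.4 for $A$ and $\alpha_\varepsilon$.

For $j\le k$ we have $1/2\le\|\nabla\ell_j\|\le1$. The directions $q_j=\nabla\ell_j/\|\nabla\ell_j\|$ satisfy
$$\|q_0-\bar q\|\le\varepsilon/5,\qquad \|q_k-\bar q\|\ge4\varepsilon/5 .$$
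Hence some $i<k$ has $\|q_{i+1}-q_i\|\ge2^{-i}\varepsilon/4$. By (5), $\|q_{i+1}+q_i\|\ge c$. So the sine of the angle between $q_i$ and $q_{i+1}$ is at least $c2^{-i}\varepsilon$. Put
$$\mathcal L=\{\ell_i+s\ell_{i+1}:0\le s\le\varepsilon\}.$$
The directions $q_\ell=\nabla\ell/\|\nabla\ell\|$, for $\ell\in\mathcal L$, fill a great-circle arc of length at least $c2^{-i}\varepsilon^2$.

In either case, put $\eta=\eta_i$ and $h=c_0\eta/2$. For $y\in A_i$,
$$|\ell_y(y_i)|=|\langle\nu(y)-\bar q,y_i-y\rangle|\le\varepsilon\eta .$$
When $D_{i+1}$ is used, $|\ell_y(y_i)|=O(\eta)$ for $y\in D_{i+1}$. Therefore
$$|\ell(y_i)|=O(\varepsilon\eta),\qquad\|\nabla\ell-\bar q\|=O(\varepsilon)\qquad(\ell\in\mathcal L).\tag{6}$$

*Step 3. The set $W$.* Let $\gamma=c_0\alpha_\varepsilon\varepsilon^2\rho/50$. This number does not depend on $F$. Let $W$ consist of the points $w=y_i+t\zeta$ with
$$1+h/4\le t\le1+h/2,\qquad\|\zeta\|=1,\qquad\|\zeta-q_\ell\|\le\sqrt h/2\ \text{ for some }\ell\in\mathcal L .$$
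For small $\varepsilon$, we have $W\subseteq B(0,3)$.

Fix such $w$ and $\ell$, and let $z\in U_w$. Then
$$\langle q_\ell,z-y_i\rangle\ge(1+h/4)(1-h/8)-1\ge h/16 .$$
By (6), $\ell(z)\ge h/20$ for small $\varepsilon$. Hence $\ell_j(z)\ge h/40>\gamma$ for $j=i$ or $j=i+1$. When all the discs are flat, $j=i$.

Lemma 2.4 now supplies a point $y\in D_j+h_j\bar q$, where $\gamma\le h_j\le\eta_j$ and $h_i=h$. It satisfies the condition on bad points in Lemma 2.3. We must still check that $B(y,\gamma)\subseteq U_w$.

This ball lies in $B(y_j,3\eta_j)\subseteq K$. For either value of $j$, each of its points $y'$ satisfies
$$\|y'-y_i\|=O(\eta),\qquad\langle\bar q,y'-y_i\rangle\ge h-\gamma\ge3h/4 .$$
Since $h\le\eta\le\varepsilon^2$, we also have $\|\zeta-\bar q\|=O(\varepsilon)$. Therefore
$$\|w-y'\|^2=t^2-2t\langle\zeta,y'-y_i\rangle+\|y'-y_i\|^2\le1+h-\tfrac32h+O(\varepsilon\eta)<1$$
for small $\varepsilon$. Thus Lemma 2.3 applies to $U_w$.

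*Step 4. The volume of $W$.* Now fix $\varepsilon$. If all the discs are flat, then $h\ge c$, and so $\operatorname{vol}(W)\ge c$. Otherwise, polar coordinates about $y_i$ give
$$\operatorname{vol}(W)\ge c\,h\cdot2^{-i}\cdot h^{(n-2)/2}\ge c\,2^{i(n/2-1)}\rho^{n/2}\ge c\rho^{n/2}.$$
This completes the proof. ∎

The last result identifies two situations in which the obstruction disappears. Part (b) is a direct application of the extragradient method.

**Proposition 3.1.** *Let $H$ have any dimension, and fix a unit vector $q\in P_\theta$. In each of the following cases, a deterministic algorithm succeeds on $F\in\mathcal F_\rho$ within $O(\rho^{-2})$ evaluations:*

(a) *$\dim K_\infty=1$;*

(b) *$F-\tfrac12\theta\rho Lq$ is pseudo-monotone on $K$. This holds in particular when $F$ is monotone.*

*Proof.* Take $L=1$, and put $K_1=K\cap B(0,1)$.

(a) Here $K_\infty$ is a ray, generated by a unit vector $e$, and $P=\{p:\langle p,e\rangle>0\}$. Consider the ball
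$$B(y_*,\gamma)=\bar x+\tfrac14\theta\rho\,(B(x_0,r)-\bar x)\subseteq K_1,\qquad\gamma=\theta\rho r/4 .$$
By (1) and the Lipschitz condition, each of its points $y$ satisfies $\langle\nu(y),e\rangle\ge\theta/4$.

Given $z\in K_1$, evaluate $F$ at $x=z+(9/\theta)e$. For $y$ in the ball we have $\langle\nu(y),x-y\rangle>0$, and hence $\langle F(x),x-y\rangle>0$. If $F(x)\notin P$, then $\langle F(x),e\rangle\le0$, so $\langle\nu(x),z-y_*\rangle\ge\gamma$. Replacing $z$ by $\Pi_{K_1}(z-\gamma\nu(x))$ then decreases $\|z-y_*\|^2$ by at least $\gamma^2$. Starting from $z=0$, this can happen at most $\gamma^{-2}$ times.

(b) Put $\delta=\theta\rho/2$ and $G=F-\delta q$. The set $K'=K_1+K_\infty\subseteq K$ is closed and convex. For $x=v+d$ with $v\in K_1$ and $d\in K_\infty$, (1) gives
$$\langle G(\bar x),x-\bar x\rangle\ge\|F(\bar x)\|\,(\theta\|d\|/2-4).\tag{7}$$
A continuous pseudo-monotone variational inequality on a nonempty bounded closed convex subset of $H$ has a solution [17]. Let $x^*$ be a solution for $G$ on $K'\cap B(0,2+8/\theta)$. Pseudo-monotonicity and (7) give $\|x^*\|\le1+8/\theta$. Thus $x^*$ solves $VIP(K',G)$.

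Starting from $z_0=0$, put
$$y_k=\Pi_{K'}\big(z_k-\tfrac12G(z_k)\big),\qquad z_{k+1}=\Pi_{K'}\big(z_k-\tfrac12G(y_k)\big).$$
The extragradient estimate ([5], Lemma 12.1.10, whose proof is unchanged in Hilbert space) reads
$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2-\tfrac34\|z_k-y_k\|^2 .$$
So some $k=O(\rho^{-2})$ has $2\|z_k-y_k\|<\theta\delta$. Testing the projection inequality for $y_k$ at the points of $y_k+K_\infty$ gives $G(z_k)+2(y_k-z_k)\in\operatorname{cl}(P)$. Hence
$$F(z_k)\in\delta q+2(z_k-y_k)+\operatorname{cl}(P)\subseteq P .\qquad∎$$

Under the standing assumptions, in infinite dimension, $N(\rho)$ is therefore finite for all $\rho$ if and only if $K_\infty$ is a ray. In $\mathbb R^n$ we have not determined the logarithmic factor, nor the behaviour when $\theta$ tends to zero together with $\rho$.
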